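\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand*{\lt}{L_2(\mathbb R)}
\newcommand*{\Wr}{W_2^r(\mathbb R)}
\newcommand*{\iR}{\int_{\mathbb R}}
\newcommand*{\M}{\mathbb M}
\newcommand*{\PP}{\mathbb P}
\newcommand*{\ve}{\varepsilon}
\newcommand*{\wph}{\widehat\varphi}
\newcommand*{\tph}{\widetilde\varphi}
\DeclareMathOperator{\RE}{Re}

\begin{document}
\begin{frontmatter}
\title{Optimal recovery of linear operators from random functions with a prescribed probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of a multiplication operator on a weighted $L_2$-ellipsoid from an unbiased random function with pointwise bounded variance. Under continuity and decay assumptions on the multiplier and the weight, we find for every $\ve\in(0,1)$ the least error that can be guaranteed with probability $1-\ve$, and a linear method that guarantees it. Osipenko's mean-square theorem corresponds to the endpoint $\ve=1$. When the image of the class is unbounded, we also find the sharp asymptotics, as $\ve\to0$, of the least error of a method that does not depend on $\ve$. It is attained by an explicit nonlinear method that is also optimal in mean square, and by no continuous linear method. For the recovery of the $k$th derivative on $\Wr$, $0\le k<r$, from the Fourier transform, independence of $\ve$ costs asymptotically the factor $2^{(2k+1)/(2r+1)}$, and the $q$th moment of the error can be kept bounded if and only if $q<(2r+1)/(r-k)$. The heat equation is treated in the same way.
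\end{abstract}

\begin{keyword}
optimal recovery \sep random functions \sep minimax quantile \sep Fourier transform
\MSC[2020] 41A65 \sep 41A46 \sep 62C20 \sep 60G35
\end{keyword}
\end{frontmatter}

\section{Introduction}

Two models of inaccurate spectral data have been solved exactly. In the first, the error is deterministic and uniformly bounded \cite{MO1}, \cite{MO2}. In the second, the data are unbiased, their variance is bounded, and their distribution is otherwise arbitrary. Random vectors of this kind were studied in \cite{Re}, \cite{Kr}, \cite{MaO}, and random functions by Osipenko \cite{Os}. He found the least mean-square error and showed that it is attained by a linear filter of the form known from the Gaussian theory \cite{Pi}, \cite{DLM}.

A mean-square bound says little about how often the error is large. Criteria based on quantiles of the error have recently been studied in \cite{MVS} and \cite{Es}, where the minimax quantiles of many statistical problems are found up to constant factors, and in \cite{EME}, where they are found exactly for finite-dimensional regression with Gaussian noise. For the estimation of a mean it is known to matter whether the method may depend on the confidence level \cite{Ca}, \cite{DLLO}. We know of no earlier results of either kind for the model of \cite{Os}.

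We determine how far the result of \cite{Os} can be improved in this direction, under the assumptions listed in Section~\ref{S2}. Theorem~\ref{T1} gives the exact error of optimal recovery at every confidence level. The optimal filter has the shape of the filter of \cite{Os} on one part of the spectrum and of the deterministic filter on the rest. It follows that no method can guarantee an error below the value in \cite{Os} with any fixed positive probability. The method of \cite{Os} can nevertheless be improved. When the image of the class is unbounded, a nonlinear correction that never increases its error gives the asymptotically smallest tail that a single method can have (Theorems~\ref{T2} and~\ref{T3}). The last two sections give the constants for the two examples of \cite{Os}.

\section{General setting}\label{S2}

All functions are real-valued, or all are complex-valued, and $\|\cdot\|$ is the norm of $\lt$. Let $\mu$ and $\nu$ be continuous, with $|\mu|>0$ and $\nu>0$ almost everywhere. Put
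$$u(t)=\frac{\nu(t)}{|\mu(t)|^2},\qquad T_\lambda=\{\,t:\lambda\nu(t)<|\mu(t)|^2\,\}.$$
We assume throughout that, for every $\lambda>0$, the set $T_\lambda$ is bounded and the set $\{t:\lambda u(t)=1\}$ has measure zero. Evenness and monotonicity are not needed. We recover the operator $\Lambda x=\mu x$ on the class
$$W=\biggl\{\,x\in\lt:\iR\nu(t)|x(t)|^2\,dt\le1\,\biggr\}.$$
Since $|\mu|^2\le\nu+\mathrm{const}$, we have $\Lambda W\subset\lt$.

Fix $\delta>0$. For $x\in W$, let $Y_\delta(x)$ be the set of jointly measurable random functions $y$ with values in $\lt$ such that
$$\M y(t)=x(t),\qquad\M|y(t)-x(t)|^2\le\delta^2\quad\mbox{for almost all }t,$$
where $\M$ denotes expectation. A method is a Borel mapping $\varphi\colon\lt\to\lt$. For $0<\ve<1$, its error at the confidence level $1-\ve$ is
$$e_\ve(\varphi)=\inf\bigl\{\rho\ge0:\PP\bigl(\|\Lambda x-\varphi(y)\|>\rho\bigr)\le\ve\ \mbox{ for all }x\in W,\ y\in Y_\delta(x)\bigr\}.$$
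We reserve the index $\ve=1$ for the mean-square error used in \cite{Os}:
$$e_1(\varphi)=\sup_{x\in W,\ y\in Y_\delta(x)}\bigl(\M\|\Lambda x-\varphi(y)\|^2\bigr)^{1/2}.$$
Put $E_\ve=\inf_\varphi e_\ve(\varphi)$. A method with $e_\ve(\varphi)=E_\ve$ is called optimal for the given $\ve$.

For $0<\ve\le1$ and $\lambda>0$ set
$$\kappa_\lambda(t)=\min\bigl\{\ve,\sqrt{\ve\lambda u(t)}\bigr\},\qquad
f(\lambda)=\int_{T_\lambda}\biggl(\frac1{\kappa_\lambda(t)}-1\biggr)\nu(t)\,dt.$$
The integrand does not exceed $|\mu|\sqrt\nu/(\ve\sqrt\lambda)$. Hence $f$ is finite and continuous, and $f(\lambda)\to0$ as $\lambda\to\infty$. By Fatou's lemma, $f(\lambda)\to\infty$ as $\lambda\to0$. So the equation $f(\lambda)=\delta^{-2}$ has a solution.

\begin{theorem}\label{T1}
Let $0<\ve\le1$ and $f(\lambda)=\delta^{-2}$. Then
\begin{equation}\label{main}
E_\ve=\frac\delta{\sqrt\ve}\biggl(\int_{T_\lambda}|\mu(t)|^2\bigl(1-\kappa_\lambda(t)\bigr)\,dt\biggr)^{1/2}.
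\end{equation}
The method $\wph_\ve(y)=\mu\alpha_\ve y$, where
$$\alpha_\ve(t)=\Bigl(1-\max\bigl\{\lambda u(t),\sqrt{\ve\lambda u(t)}\bigr\}\Bigr)_+,$$
is optimal. Moreover, $E_1\le E_\ve\le E_1/\sqrt\ve$.
\end{theorem}

For $\ve=1$ these are the error and the method of \cite[Theorem~1]{Os}. The inequality $E_\ve\ge E_1$ strengthens the lower bound of that theorem: if $\rho<E_1$, then for every method the probability of an error greater than $\rho$ comes arbitrarily close to $1$.

The lower bound uses random signs and erasures, as in \cite{Kr} and \cite{Os}. Here the erasures are confined to an event of probability slightly above $\ve$, and are arranged so that on this event the error is almost always large. The upper bound passes through conditional means, a standard device for quantiles under moment constraints (see \cite{ZKR}). Its two cases parallel those of Selberg's inequality \cite{Se}.

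\begin{lemma}\label{L1}
Let $b_1,\ldots,b_n\in\lt$ be pairwise orthogonal, $\|b_j\|^2\le\beta$, and let $\sigma_j$ be independent and equal to $\pm1$ with probability $1/2$. Then for all $w\in\lt$ and $\eta>0$
$$\PP\biggl(\Bigl\|\sum_j\sigma_jb_j-w\Bigr\|^2<\sum_j\|b_j\|^2-\eta\biggr)\le\frac\beta\eta.$$
\end{lemma}

\begin{proof}
The event is $\{S>\|w\|^2+\eta\}$, where $S=2\sum_j\sigma_j\RE(b_j,w)$. By Bessel's inequality, $\M S^2\le4\beta\|w\|^2$. Since $(\|w\|^2+\eta)^2\ge4\eta\|w\|^2$, the claim follows from Chebyshev's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
1. The lower bound. Put
$$h_\ve(s)=s\min\biggl\{1,\frac{\delta^2}{\ve(\delta^2+s)}\biggr\},\qquad s\ge0.$$
We show that for every method $\varphi$ and every measurable $s(\cdot)\ge0$ with $\iR\nu s\,dt\le1$,
\begin{equation}\label{low}
e_\ve^2(\varphi)\ge\iR|\mu(t)|^2h_\ve(s(t))\,dt.
\end{equation}

First let $\ve<1$. The function $h_\ve(s)$ is continuous, increasing in $s$ and nonincreasing in $\ve$. By monotone convergence, it is enough to prove that
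$$e_\ve^2(\varphi)\ge H:=\iR|\mu|^2h_{\ve'}(s)\,dt$$
for $\ve<\ve'<1$ and $s=\sum_{i=1}^ms_i\chi_{B_i}$, where $s_i>0$ and the $B_i$ are disjoint bounded sets of positive measure. Put
$$M_i=\int_{B_i}|\mu|^2\,dt,\qquad q_i=\min\biggl\{1,\frac{\delta^2}{\ve'(\delta^2+s_i)}\biggr\},\qquad n_i=\lfloor q_iN\rfloor,$$
where $N$ is a large integer. Then $H=\sum_is_iM_iq_i$. Split $B_i$ into $N$ cells $B_{ij}$, $j\in\mathbb Z/N\mathbb Z$, with $\int_{B_{ij}}|\mu|^2\,dt=M_i/N$. For each choice of signs $\sigma=(\sigma_{ij})$ the function
$$x_\sigma=\sum_{i,j}\sigma_{ij}\sqrt{s_i}\,\chi_{B_{ij}}$$
belongs to $W$.

We define a random set of erased cells, independently of $\sigma$. With probability $1-\ve'$, no cell is erased. On the remaining event $A$, choose $\xi$ uniformly in $\mathbb Z/N\mathbb Z$ and erase, for every $i$, the cells $B_{ij}$ with $j=\xi+1,\ldots,\xi+n_i$. Each cell of $B_i$ is erased with probability
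$$p_i=\frac{\ve'n_i}N\le\frac{\delta^2}{\delta^2+s_i}.$$
Let $y_\sigma=x_\sigma/(1-p_i)$ on the cells of $B_i$ that are not erased, and $y_\sigma=0$ elsewhere. Then $\M y_\sigma=x_\sigma$, and on $B_i$ the variance is $s_ip_i/(1-p_i)\le\delta^2$. Thus $y_\sigma\in Y_\delta(x_\sigma)$.

Now choose the signs independently and uniformly. Condition on $A$, on $\xi$, and on the signs of the cells that are not erased. Then $y_\sigma$ is fixed, and
$$\Lambda x_\sigma-\varphi(y_\sigma)=\sum_{\rm erased}\sigma_{ij}b_{ij}-w,\qquad b_{ij}=\sqrt{s_i}\,\mu\chi_{B_{ij}},$$
with a fixed $w$. The $b_{ij}$ are orthogonal, $\|b_{ij}\|^2\le C/N$ with $C=\max_is_iM_i$, and
$$\sum_{\rm erased}\|b_{ij}\|^2=\sum_is_iM_i\frac{n_i}N\to H,\qquad N\to\infty.$$
Let $0\le\rho<\sqrt H$ and $\eta=(H-\rho^2)/2$. By Lemma~\ref{L1}, for large $N$ the average over $\sigma$ of $\PP(\|\Lambda x_\sigma-\varphi(y_\sigma)\|>\rho)$ is at least
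$$\ve'\Bigl(1-\frac C{N\eta}\Bigr)>\ve.$$
So this probability exceeds $\ve$ for some $\sigma$, and $e_\ve(\varphi)\ge\rho$. This proves \eqref{low} for $\ve<1$.

By Chebyshev's inequality,
\begin{equation}\label{cheb}
e_\ve(\varphi)\le e_1(\varphi)/\sqrt\ve.
\end{equation}
Since $h_\ve\ge h_1$, we get $e_1^2(\varphi)\ge\ve\iR|\mu|^2h_1(s)\,dt$ for all $\ve<1$. Hence \eqref{low} also holds for $\ve=1$.

Apply \eqref{low} to the function
$$\widehat s=\delta^2\bigl(1/\kappa_\lambda-1\bigr)\chi_{T_\lambda}.$$
We have $\iR\nu\widehat s\,dt=\delta^2f(\lambda)=1$. On $T_\lambda$ we have $\delta^2/(\delta^2+\widehat s)=\kappa_\lambda\le\ve$, and therefore
\begin{equation}\label{hs}
h_\ve(\widehat s)=\frac{\delta^2}\ve(1-\kappa_\lambda)\chi_{T_\lambda}.
\end{equation}
Thus $E_\ve$ is at least the right-hand side of \eqref{main}, which we denote by $\widehat\rho$.

2. The upper bound. Let $x\in W$, $y\in Y_\delta(x)$, $z=y-x$, and let $A$ be any event with $p=\PP(A)\ge\ve$. Put $v(t)=\lambda u(t)$ and
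$$g(v)=\begin{cases}(1-\sqrt{\ve v})^2/\ve,&v\le\ve,\\
(1-v)(1-\ve)/\ve,&\ve<v<1,\\
0,&v\ge1.\end{cases}$$
We claim that for almost all $t$ (we omit this argument)
\begin{equation}\label{point}
\M\bigl(|x-\alpha_\ve y|^2\bigm|A\bigr)\le v|x|^2+\delta^2g(v).
\end{equation}
If $v\ge1$, then $\alpha_\ve=0$ and \eqref{point} is clear. If $v\le\ve$, then $\alpha_\ve=1-\sqrt{\ve v}$, and the left-hand side is at most
$$\frac1\ve\M|x-\alpha_\ve y|^2\le\frac{(1-\alpha_\ve)^2|x|^2+\alpha_\ve^2\delta^2}\ve=v|x|^2+\delta^2g(v).$$

Let $\ve<v<1$, so that $\alpha_\ve=1-v$. Put $a=\M(z\mid A)$ and $d=\M(|z|^2\mid A)$. If $p<1$, the mean of $z$ conditioned on the complement of $A$ is $-pa/(1-p)$. Consequently
$$\delta^2\ge pd+\frac{p^2}{1-p}|a|^2\ge\ve d+\frac{\ve^2}{1-\ve}|a|^2.$$
The inequality between the outer terms also holds for $p=1$, because then $a=0$. Since $|a|^2\le d$ and $v>\ve$, it gives
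$$v|a|^2+(1-v)d\le\ve|a|^2+(1-\ve)d\le\frac{1-\ve}\ve\,\delta^2.$$
Therefore
\begin{align*}
\M\bigl(|vx-(1-v)z|^2\bigm|A\bigr)&=v^2|x|^2-2v(1-v)\RE(\overline xa)+(1-v)^2d\\
&\le v|x|^2+(1-v)\bigl(v|a|^2+(1-v)d\bigr)\\
&\le v|x|^2+\delta^2g(v).
\end{align*}
This proves \eqref{point}.

Multiply \eqref{point} by $|\mu|^2$ and integrate. Using \eqref{hs}, one checks in each of the three cases that $v\widehat s+\delta^2g(v)=h_\ve(\widehat s)$. Also $|\mu|^2v=\lambda\nu$ and $\iR\nu|x|^2\,dt\le1=\iR\nu\widehat s\,dt$. Hence
$$\M\bigl(\|\Lambda x-\wph_\ve(y)\|^2\bigm|A\bigr)\le\iR|\mu|^2\bigl(v\widehat s+\delta^2g(v)\bigr)\,dt=\widehat\rho^{\,2}.$$
For $\ve=1$ this says that $e_1(\wph_1)\le\widehat\rho$. For $\ve<1$ it shows that the event $\{\|\Lambda x-\wph_\ve(y)\|>\widehat\rho\}$ cannot have probability $\ge\ve$. So $e_\ve(\wph_\ve)\le\widehat\rho$, which proves \eqref{main} and the optimality of $\wph_\ve$.

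Finally, $E_\ve\le E_1/\sqrt\ve$ follows from \eqref{cheb}. The bound $E_\ve\ge E_1$ follows from \eqref{low} and $h_\ve\ge h_1$ if we take the function $\widehat s$ constructed for $\ve=1$.
\end{proof}

\section{Methods that do not depend on the confidence level}\label{S3}

The method $\wph_\ve$ changes with $\ve$. We now ask how small the whole tail of the error of one method can be. The answer is expressed through the extremal problem of the deterministic theory \cite{MO1},
$$R(\tau)=\sup\{\,\|\Lambda x\|:x\in W,\ |x(t)|\le\tau\mbox{ a.e.}\,\},\qquad\tau>0.$$
Put $m_\lambda=(|\mu|^2-\lambda\nu)_+$. We need the standard dual formula
\begin{equation}\label{dual}
R^2(\tau)=\inf_{\lambda>0}\biggl(\lambda+\tau^2\iR m_\lambda(t)\,dt\biggr).
\end{equation}
The inequality $\le$ follows from $|\mu|^2\le\lambda\nu+m_\lambda$. For the converse, put $G(\lambda)=\tau^2\int_{T_\lambda}\nu\,dt$. This function is continuous and vanishes at infinity, and
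$$\|\Lambda(\tau\chi_{T_\lambda})\|^2=\lambda G(\lambda)+\tau^2\iR m_\lambda\,dt.$$
If $G(\lambda)=1$ for some $\lambda$, then $\tau\chi_{T_\lambda}$ is extremal and \eqref{dual} holds. Otherwise $\tau\chi_{T_\lambda}\in W$ for all $\lambda$, and we let $\lambda\to0$.

Clearly $R$ is nondecreasing, and $R(c\tau)\ge cR(\tau)$ for $0<c\le1$. For $0<\ve<1$ we have
\begin{equation}\label{sand}
\sqrt{1-\ve}\,R(\delta/\sqrt\ve)\le R\bigl(\delta\sqrt{(1-\ve)/\ve}\bigr)\le E_\ve\le R(\delta/\sqrt\ve).
\end{equation}
Indeed, the middle inequality follows from \eqref{low}, because $h_\ve(s)=s$ for $s\le\delta^2(1-\ve)/\ve$. The last one holds because $x=\sqrt{h_\ve(\widehat s)}$ belongs to $W$, $|x|\le\delta/\sqrt\ve$, and $\|\Lambda x\|=E_\ve$.

Next we construct a retraction $Q$ of $\lt$ onto $W$. For $y\in\lt$ and $\gamma\ge0$ put
$$\Psi_y(\gamma)=\iR\nu(t)\bigl(1-\gamma u(t)\bigr)_+|y(t)|^2\,dt.$$
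On $(0,\infty)$ this function is finite, continuous and nonincreasing. It tends to $0$ as $\gamma\to\infty$, and to $\Psi_y(0)\le\infty$ as $\gamma\to0$. Let $\gamma(y)$ be the least $\gamma\ge0$ with $\Psi_y(\gamma)\le1$. Then either $\gamma(y)=0$ and $y\in W$, or $\Psi_y(\gamma(y))=1$. Define
$$Qy=\bigl(1-\gamma(y)u\bigr)_+\,y.$$
Clearly $Qy\in W$, and $Qy=y$ for $y\in W$. The sets $\{y:\gamma(y)\le c\}$ are closed, so $\Lambda Q$ is a Borel mapping. It depends on neither $\delta$ nor $\ve$.

\begin{theorem}\label{T2}
For all $x\in W$, $y\in\lt$ and $\lambda\ge0$,
\begin{equation}\label{univ}
\|\Lambda x-\Lambda Qy\|^2\le4\lambda+\iR m_\lambda(t)|y(t)-x(t)|^2\,dt.
\end{equation}
\end{theorem}

\begin{proof}
Write $\gamma=\gamma(y)$, $a=\min\{1,\lambda u\}$ and $b=\min\{1,\gamma u\}$. Comparing the coefficients of $|x|^2$, $|y|^2$ and $\RE(x\overline y)$, we get the identity
$$|x-(1-b)y|^2=(1-a)|x-y|^2+(2a+b)|x|^2+(2a-b)(1-b)|y|^2-\Delta,$$
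where
$$\Delta=b|x-y|^2+a|x+y|^2-2ab|y|^2.$$
Since $a,b\in[0,1]$, we have $\Delta\ge ab(|x-y|^2+|x+y|^2-2|y|^2)\ge0$. Moreover,
$$|\mu|^2(1-a)=m_\lambda,\quad|\mu|^2a\le\lambda\nu,\quad|\mu|^2b\le\gamma\nu,\quad|\mu|^2b(1-b)=\gamma\nu(1-b).$$
Multiplying the identity by $|\mu|^2$ and integrating, we obtain
$$\|\Lambda x-\Lambda Qy\|^2\le\iR m_\lambda|y-x|^2\,dt+(2\lambda+\gamma)+2\lambda\Psi_y(\gamma)-\gamma\Psi_y(\gamma).$$
It remains to use $\Psi_y(\gamma)\le1$ and $\gamma\Psi_y(\gamma)=\gamma$.
\end{proof}

The point of Theorem~\ref{T2} is that one mapping serves all $\lambda$. This is also of use for deterministic errors of unknown size. By \eqref{dual} and \eqref{univ}, if $|y-x|\le\tau$, then $\|\Lambda x-\Lambda Qy\|\le2R(\tau/2)$, simultaneously for all $\tau$. The choice $y=-x$ shows that no method that is exact on $W$ does better for any $\tau$. The classical estimate for quasi-solutions \cite{IVT}, which also need no knowledge of $\tau$, is $2R(\tau)$.

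Put
$$E^*_\ve=2R\Bigl(\frac\delta{2\sqrt\ve}\Bigr),\qquad\tph_\theta(y)=\Lambda Q(\alpha_\theta y),\quad0<\theta\le1.$$
Thus $\tph_\theta$ is the optimal method $\wph_\theta$ with the retraction inserted. In particular, $\tph_1$ is a correction of the method of \cite{Os}.

\begin{theorem}\label{T3}
Suppose that $\Lambda W$ is unbounded in $\lt$.

{\rm(a)} For every method $\varphi$ and all $\ve,\theta\in(0,1)$,
\begin{equation}\label{two}
e_\ve(\varphi)+e_\theta(\varphi)\ge\sqrt{1-\ve}\,E^*_\ve.
\end{equation}
Consequently, $\liminf_{\ve\to0}e_\ve(\varphi)/E^*_\ve\ge1$.

{\rm(b)} Let $0<\theta\le1$. For all $x\in W$ and $y\in\lt$,
$$\|\Lambda x-\tph_\theta(y)\|\le\|\Lambda x-\wph_\theta(y)\|,$$
so that $e_\theta(\tph_\theta)=E_\theta$. For all $\ve\in(0,1)$,
$$e_\ve(\tph_\theta)\le E^*_\ve+E_\theta,\qquad e_\ve(\Lambda Q)\le E^*_\ve.$$
Consequently, $e_\ve(\tph_\theta)/E^*_\ve\to1$ as $\ve\to0$.

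{\rm(c)} For every continuous linear method $L$ there is $c>0$ such that $e_\ve(L)\ge c/\sqrt\ve$ for all $\ve\in(0,1)$. Consequently, $e_\ve(L)/E^*_\ve\to\infty$ as $\ve\to0$.
\end{theorem}

\begin{proof}
Truncating the functions of $W$, we see that $R(\tau)\to\infty$ as $\tau\to\infty$. Hence $E^*_\ve\to\infty$ as $\ve\to0$.

1. The lower bounds. Let $\ve<p<1$, $x\in W$ and $|x|\le\frac\delta2\sqrt{(1-p)/p}$. Put
$$y=\begin{cases}-x&\mbox{with probability }p,\\[2pt]
\dfrac{1+p}{1-p}\,x&\mbox{with probability }1-p.\end{cases}$$
Then $\M y=x$, and the variance is $4|x|^2p/(1-p)\le\delta^2$. Since $p>\ve$, we get $e_\ve(\varphi)\ge\|\Lambda x-\varphi(-x)\|$. The nonrandom function $-x$ belongs to $Y_\delta(-x)$, so $e_\theta(\varphi)\ge\|\Lambda x+\varphi(-x)\|$. Adding these inequalities and taking the supremum over $x$, we find
$$e_\ve(\varphi)+e_\theta(\varphi)\ge2R\Bigl(\frac\delta2\sqrt{\frac{1-p}p}\Bigr)\ge\sqrt{\frac{(1-p)\ve}p}\,E^*_\ve.$$
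Letting $p\to\ve$ gives \eqref{two}. If $e_{1/2}(\varphi)<\infty$, the assertion about the lower limit follows. Otherwise $e_\ve(\varphi)=\infty$ for all $\ve\le1/2$. This proves (a).

If $L=0$, then $e_\ve(L)=\infty$. Otherwise there is $w\in\lt$ with $|w|\le1$ and $Lw\ne0$. Take $x=0$ and $\ve<p<1$. Let $y=\pm\delta w/\sqrt p$ with probability $p/2$ each, and $y=0$ with probability $1-p$. Then $y\in Y_\delta(0)$, and letting $p\to\ve$ we get $e_\ve(L)\ge\delta\|Lw\|/\sqrt\ve$. On the other hand, $\iR m_\lambda\,dt\to0$ as $\lambda\to\infty$, so \eqref{dual} gives $R(\tau)=o(\tau)$ as $\tau\to\infty$. This proves (c).

2. The upper bounds. The first inequality of (b) is \eqref{univ} with $\lambda=0$ and with $\alpha_\theta y$ in place of $y$. Now let $\alpha=\alpha_\theta$ or $\alpha\equiv1$. Let $x\in W$, $y\in Y_\delta(x)$, $z=y-x$ and $\lambda>0$. We have $x-\alpha y=(1-\alpha)x-\alpha z$, $0\le\alpha\le1$ and $m_\lambda\le|\mu|^2$. So \eqref{univ} and Minkowski's inequality give
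$$\|\Lambda x-\Lambda Q(\alpha y)\|\le\biggl(4\lambda+\iR m_\lambda|z|^2\,dt\biggr)^{1/2}+\|\mu(1-\alpha)x\|.$$
The last term vanishes for $\alpha\equiv1$. For $\alpha=\alpha_\theta$ it is the error of $\wph_\theta$ on the nonrandom data $y=x$, so it is at most $E_\theta$. By Markov's inequality, with probability at least $1-\ve$ the first term is at most
$$2\biggl(\lambda+\frac{\delta^2}{4\ve}\iR m_\lambda\,dt\biggr)^{1/2}.$$
By \eqref{dual}, the infimum of this quantity over $\lambda$ is $E^*_\ve$. This proves the bounds in (b), and the limit follows from them and from (a).
\end{proof}

We now apply these theorems to the two problems solved in mean square in \cite{Os}.

\section{Recovery of derivatives from a random Fourier transform}\label{S4}

Let $0\le k<r$ be integers. The class $\Wr$ consists of the complex-valued $x\in\lt$ with locally absolutely continuous $x^{(r-1)}$ and $\|x^{(r)}\|\le1$. Let $F$ be the Fourier transform, normalized to be unitary in $\lt$. We observe a random function with mean $Fx$ and variance at most $\delta^2$ almost everywhere, and we recover $x^{(k)}$ in $\lt$. By Plancherel's theorem, this is the problem of Section~\ref{S2} with $\nu(t)=t^{2r}$ and $\mu(t)=(it)^k$. We keep the notation $e_\ve$, $E_\ve$, and we write methods after applying $F^{-1}$.

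The extremal function for $R(\tau)$ is $\tau\chi_{[-a,a]}$, where $2\tau^2a^{2r+1}=2r+1$. Therefore
\begin{equation}\label{Rs}
R(\tau)=\sqrt{\frac{2r+1}{2k+1}}\biggl(\frac{2\tau^2}{2r+1}\biggr)^{\frac{r-k}{2r+1}}.
\end{equation}

\begin{theorem}\label{T4}
For $0<\ve\le1$ put
$$\tau_\ve=\delta\biggl(\frac{1-\ve}\ve+\frac{r-k}{r+k+1}\,\ve^{\frac{2k+1}{2(r-k)}}\biggr)^{1/2},\qquad
t_\ve=\biggl(\frac{2r+1}{2\tau_\ve^2}\biggr)^{\frac1{2r+1}}.$$
Then $E_\ve=R(\tau_\ve)$, with $R$ given by \eqref{Rs}. The method $\wph_\ve(y)=F^{-1}\bigl((it)^k\alpha_\ve(t)y(t)\bigr)$, where
$$\alpha_\ve(t)=\Bigl(1-\max\bigl\{|t/t_\ve|^{2(r-k)},\sqrt\ve\,|t/t_\ve|^{r-k}\bigr\}\Bigr)_+,$$
is optimal.
\end{theorem}

\begin{proof}
Write $\lambda=a^{-2(r-k)}$. Then $T_\lambda=(-a,a)$ up to a null set, and $\kappa_\lambda(a\xi)=\min\{\ve,\sqrt\ve\,|\xi|^{r-k}\}$. Splitting the integrals at $\xi=\ve^{1/(2(r-k))}$, we find
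$$\delta^2f(\lambda)=\frac{2\tau_\ve^2a^{2r+1}}{2r+1},\qquad
\frac{\delta^2}\ve\int_{-a}^at^{2k}(1-\kappa_\lambda(t))\,dt=\frac{2\tau_\ve^2a^{2k+1}}{2k+1}.$$
The first expression equals $1$ for $a=t_\ve$. It remains to apply Theorem~\ref{T1}.
\end{proof}

Thus the random problem has exactly the error of the deterministic problem with accuracy $\tau_\ve$. The method uses only the data on $[-t_\ve,t_\ve]$, and this segment shrinks as the confidence level grows. For $\ve=1$ we recover \cite[Theorem~2]{Os}, where the last exponent in the formula for the error should read $(r-k)/(2r+1)$.

The corrected method of Section~\ref{S3} is
$$\tph_\theta(y)=F^{-1}\Bigl((it)^k\bigl(1-|t/\sigma|^{2(r-k)}\bigr)_+\alpha_\theta(t)y(t)\Bigr),$$
where $\sigma=\sigma(y)$ is the largest element of $(0,\infty]$ for which
$$\int_{-\sigma}^\sigma t^{2r}\bigl(1-|t/\sigma|^{2(r-k)}\bigr)|\alpha_\theta(t)y(t)|^2\,dt\le1.$$

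\begin{theorem}\label{T5}
For every method $\varphi$,
$$\liminf_{\ve\to0}\frac{e_\ve(\varphi)}{E_\ve}\ge2^{\frac{2k+1}{2r+1}}.$$
For each of the methods $\tph_\theta$ the limit exists and equals this constant.

Let $q>0$. A method with
\begin{equation}\label{mom}
\sup_{x,\,y}\M\|x^{(k)}-\varphi(y)\|^q<\infty
\end{equation}
exists if and only if $q<q^*=(2r+1)/(r-k)$. The methods $\tph_\theta$ satisfy \eqref{mom} for all $q<q^*$. No continuous linear method satisfies it for any $q>2$.
\end{theorem}

\begin{proof}
By \eqref{Rs}, the set $\Lambda W$ is unbounded and
$$E^*_\ve=2^{\frac{2k+1}{2r+1}}R(\delta/\sqrt\ve).$$
The first two assertions now follow from \eqref{sand} and Theorem~\ref{T3}.

The $q$th moment of a nonnegative random variable is the integral of the $q$th power of its quantile function. Hence the left-hand side of \eqref{mom} lies between $\sup_{0<\ve<1}\ve e_\ve^q(\varphi)$ and $\int_0^1e_\ve^q(\varphi)\,d\ve$. By Theorem~\ref{T3}(b), $e_\ve(\tph_\theta)=O(\ve^{-1/q^*})$, which gives \eqref{mom} for $q<q^*$. Theorem~\ref{T3}(c) gives the assertion about linear methods.

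Finally, let $q\ge q^*$, and suppose that the left-hand side of \eqref{mom} equals $K^q<\infty$. We work with the Fourier transforms, as in Section~\ref{S2}. Nonrandom data show that $\|\Lambda x-\varphi(x)\|\le K$ for all $x\in W$. The functions
$$x_j=2^{j(2r+1)/2}\chi_{(2^{-j-1},2^{-j})}$$
belong to $W$, have disjoint supports, and satisfy $\|\Lambda x_j\|\ge2^{j(r-k)-k-1/2}$. Put $p_j=\delta^22^{-j(2r+1)}$, and choose $j_0\ge0$ with $\sum_{j\ge j_0}p_j\le1$. For $j_0\le j\le J$, let $y=\pm x_j$ with probability $p_j/2$ each, and let $y=0$ with the remaining probability. Then $y\in Y_\delta(0)$, so
$$K^q\ge\M\|\varphi(y)\|^q\ge\sum_{j=j_0}^Jp_j\bigl(\|\Lambda x_j\|-K\bigr)_+^q.$$
Since $q(r-k)\ge2r+1$, the terms of this sum do not tend to zero. Letting $J\to\infty$ gives a contradiction.
\end{proof}

\section{Recovery of the solution of the heat equation}

Let $U$ solve the heat equation on the line with initial value $U_0\in\Wr$, $r\ge1$. We observe a random function with mean $FU_0$ and variance at most $\delta^2$ almost everywhere, and we recover the solution at time $T>0$ in $\lt$. Its Fourier transform is $e^{-t^2T}FU_0(t)$. So this is the problem of Section~\ref{S2} with $\nu(t)=t^{2r}$ and $\mu(t)=e^{-t^2T}$. For $a>0$ put
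$$\beta_a(t)=\frac{|t|^re^{t^2T}}{a^re^{a^2T}},\qquad K_a(t)=\min\bigl\{\ve,\sqrt\ve\,\beta_a(t)\bigr\}.$$

\begin{theorem}\label{T6}
Let $0<\ve\le1$, and let $a$ be a solution of the equation
$$\int_{-a}^at^{2r}\biggl(\frac1{K_a(t)}-1\biggr)\,dt=\delta^{-2}.$$
Then
$$E_\ve=\frac\delta{\sqrt\ve}\biggl(\int_{-a}^ae^{-2t^2T}\bigl(1-K_a(t)\bigr)\,dt\biggr)^{1/2},$$
and the method
$$\wph_\ve(y)=F^{-1}\Bigl(e^{-t^2T}\bigl(1-\max\{\beta_a^2(t),\sqrt\ve\,\beta_a(t)\}\bigr)_+y(t)\Bigr)$$
is optimal. All assertions of Theorem~\ref{T5} hold for this problem, with the constant $2^{1/(2r+1)}$ and with $q^*=2+1/r$.
\end{theorem}

\begin{proof}
The first part is Theorem~\ref{T1} with $\lambda=1/u(a)$. The extremal function for $R(\tau)$ is again $\tau\chi_{[-b,b]}$, where $2\tau^2b^{2r+1}=2r+1$. As $\tau\to\infty$ we have $b\to0$, so $R(\tau)$ is asymptotic to the right-hand side of \eqref{Rs} with $k=0$. Also $\mu\ge e^{-T}$ on $[0,1]$, so the functions $x_j$ satisfy $\|\Lambda x_j\|\ge e^{-T}2^{jr-1/2}$. With these two changes, the proof of Theorem~\ref{T5} for $k=0$ applies.
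\end{proof}

The case $\ve=1$ of the formula for $E_\ve$ is \cite[Theorem~3]{Os}.

\end{document}
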